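# Fast Rates and Hardness for Inverse Reinforcement Learning in Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single expert, entropy-regularized inverse reinforcement learning (IRL) with $d$ linear reward features is a convex problem whose error decays as $\mathcal O(n^{-1})$. We determine what remains of this when two experts play a Markov game. In zero-sum games, watching the experts is not enough. If one-way functions exist, there are games with $S$ states in which $\mathcal O(d)$ demonstrations suffice statistically, with $d\le S^\epsilon$, yet every polynomial-time learner needs $S^{1-\epsilon}$. Playing against the experts is enough. We give an algorithm that plays $n$ episodes against each expert, computes $n$ equilibria, and attains squared Hellinger and parameter errors $\widetilde{\mathcal O}(d/n)$. The bounds hold in Borel state spaces, need no coverage, and have no explicit dependence on the horizon. The imitation bound also covers misspecified experts. In general-sum games, the hardness returns, even if the learner may query the experts in arbitrary states.

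## 1 Introduction

Much of the expert behavior we would like to explain is strategic. Firms respond to competitors, defenders to attackers, and players to their opponents. Multi-agent inverse reinforcement learning (IRL) models such behavior as an equilibrium of a Markov game and estimates the rewards behind it (Aguirregabiria and Mira, 2007; Yu et al., 2019). Its promise is that a few reward parameters determine behavior in a very large state space.

For one agent, this promise is kept. Schlaginhaufen and Kamgarpour (2026) show that min-max IRL is convex and achieves $\mathcal O(n^{-1})$ errors from $n$ trajectories in Borel spaces, without state coverage. They also ask when statistical and computational efficiency can be had together. Their analysis rests on convexity of the optimal value in the reward. The value of a zero-sum game is neither convex nor concave in the reward.

Existing methods for games work around this difficulty. If the expert strategies are given, the inverse problem is convex (Kuleshov and Schrijvers, 2015; Goktas et al., 2024). Otherwise, one can first estimate the strategies, which requires a small state space or a separate policy model (Liao et al., 2026), or optimize a nonconvex likelihood (Ling et al., 2018). Freihaut et al. (2025) and Viano et al. (2026) show that querying the experts helps in learning unexploitable strategies in tabular and linear Markov games. Their obstacle is statistical, since demonstrations do not show how to answer a deviation. It does not arise if we only want to reproduce the demonstrated play.

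We show that even reproducing the demonstrated play is computationally hard. The cause is deterrence: an expert's move can depend on the value of a subgame that is never played. In zero-sum games the remedy is *sparring*, that is, playing ordinary episodes against each expert. In general-sum games, neither sparring nor queries help.

| | Demonstrations | Sparring or queries |
|---|---|---|
| One agent | tractable (known) | tractable |
| Zero-sum | **hard** (Theorem 5.2) | **tractable, rate $\widetilde{\mathcal O}(d/n)$** (Theorem 4.2) |
| General-sum | **hard** (Theorem 5.2) | **hard** (Theorem 5.2) |

**Contributions.**

1. In Section 3, we prove an identity for cross-play between the experts and the equilibrium of a candidate reward. It takes over the role of convexity (Theorem 3.1).
2. In Section 4, we turn the identity into an efficient algorithm with fast rates for imitation, for performance against the experts, and for reward recovery (Theorem 4.2).
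3. In Section 5, we prove both hardness results from the existence of one-way functions (Theorem 5.2). They hold for explicitly listed, turn-based games whose equilibria are easy to compute, and for learners that need not output a reward.

## 2 Problem Statement

### 2.1 Notation

For a distribution $p$ on a finite set $\mathcal A$, let $H(p)=-\sum_a p(a)\log(|\mathcal A|p(a))\le0$ be its entropy relative to the uniform distribution. We write $D_{\mathsf{KL}}$ for the Kullback–Leibler divergence and $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. Total variation is at most $D_{\mathsf H}$, and $D_{\mathsf H}^2\le D_{\mathsf{KL}}$. For $M\succeq0$, let $\|z\|_M^2=z^\top Mz$.

### 2.2 Game Setup

A game has a horizon $T$, standard Borel state spaces $\mathcal S_1,\dots,\mathcal S_T$, finite action sets $\mathcal A,\mathcal B$, an initial law $\mathbb P_0$, and transition kernels $\mathbb P_t(\cdot\mid s,a,b)$. Given the history $h_t=(s_1,a_1,b_1,\dots,s_t)$, the players independently draw $a_t\sim u_t(\cdot\mid h_t)$ and $b_t\sim v_t(\cdot\mid h_t)$. We write $\mathbb P^{u,v}$ and $\mathbb E^{u,v}$ for the law of the trajectory $\tau$ and its expectation. The learner knows the dynamics, the temperature $\beta>0$, and bounded measurable features $\phi_t(s,a,b)\in\mathbb R^d$. Let $\phi(\tau)=\sum_t\phi_t(s_t,a_t,b_t)$ and $\phi(u,v)=\mathbb E^{u,v}\phi(\tau)$.

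In a *zero-sum* game, player 1 maximizes and player 2 minimizes

$$J_\theta(u,v)=\langle\theta,\phi(u,v)\rangle+\beta\,\mathbb E^{u,v}\sum_{t=1}^T\big(H(u_t)-H(v_t)\big).$$

This is the standard regularized model (Cen et al., 2021; Liao et al., 2026). Starting from $V_{T+1}=0$, define

$$Q_t=\langle\theta,\phi_t\rangle+\mathbb P_tV_{t+1},\qquad V_t(s)=\max_p\min_q\;p^\top Q_t(s)q+\beta H(p)-\beta H(q).$$

Each stage has a unique saddle point, which satisfies $x_t\propto\exp(Q_ty_t/\beta)$ and $y_t\propto\exp(-Q_t^\top x_t/\beta)$. These saddle points form the equilibrium $\pi_\theta=(x_\theta,y_\theta)$. The Nash gap of a strategy pair is

$$\operatorname{Gap}_\theta(u,v)=\sup_{u'}J_\theta(u',v)-\inf_{v'}J_\theta(u,v').$$

In a *general-sum* game, each player has its own features and maximizes its own linear reward plus $\beta$ times its own entropy. We need only *turn-based* general-sum games, in which at most one player's action matters in each state. Backward induction then gives a unique equilibrium $\pi_\theta$, in which an idle player acts uniformly.

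### 2.3 Imitation Learning

The experts use unknown strategies $\pi^{\mathsf E}=(x^{\mathsf E},y^{\mathsf E})$, with trajectory law $\mathbb P^{\mathsf E}$. The problem is *well-specified* if $\pi^{\mathsf E}=\pi_{\theta^{\mathsf E}}$ for some $\theta^{\mathsf E}$ in the parameter set. We consider three kinds of observations.

- A *demonstration* is a trajectory drawn from $\mathbb P^{\mathsf E}$.
- A *sparring episode* is a trajectory from $\mathbb P^{x^{\mathsf E},v}$ or $\mathbb P^{u,y^{\mathsf E}}$, where the learner chooses $v$ or $u$.
- A *query* names a state and returns a sample of both experts' actions there. For Markov experts, $T$ queries simulate an episode.

Rewards are never observed. The goals are to approximate $\mathbb P^{\mathsf E}$ in Hellinger distance and to estimate the reward.

## 3 The Cross-Play Identity

Sections 3 and 4 concern zero-sum games. Fix a candidate $\theta$ with equilibrium $(x,y)=\pi_\theta$, and a reference parameter $\vartheta$. The divergences

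$$K_1=D_{\mathsf{KL}}(\mathbb P^{x^{\mathsf E},y},\mathbb P^{x,y}),\qquad K_2=D_{\mathsf{KL}}(\mathbb P^{x,y^{\mathsf E}},\mathbb P^{x,y})$$

measure how well the candidate predicts each expert. The regrets

$$\rho_1=\sup_uJ_\vartheta(u,y^{\mathsf E})-J_\vartheta(x,y^{\mathsf E}),\qquad \rho_2=J_\vartheta(x^{\mathsf E},y)-\inf_vJ_\vartheta(x^{\mathsf E},v)$$

measure how well it plays against them. All four quantities are nonnegative. Set

$$\mathcal E(\theta,\vartheta)=\beta(K_1+K_2)+\rho_1+\rho_2 .$$

**Theorem 3.1.** *For arbitrary experts and all $\theta,\vartheta$,*

$$\big\langle\vartheta-\theta,\;\phi(x^{\mathsf E},y_\theta)-\phi(x_\theta,y^{\mathsf E})\big\rangle=\mathcal E(\theta,\vartheta)-\operatorname{Gap}_\vartheta(\pi^{\mathsf E}).\tag{1}$$

*Moreover, $D_{\mathsf H}^2(\mathbb P^{\mathsf E},\mathbb P^{\pi_\theta})\le2(K_1+K_2)$.*

The proof is in Appendix A. In the well-specified case, the difference of the two cross-play feature expectations therefore points from any wrong candidate toward $\theta^{\mathsf E}$. If player 2 has only one action, this difference is the negative gradient of the min-max IRL risk. With two players it need not be a gradient, but sparring estimates it without bias.

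The idea of pitting the experts against the equilibrium of a candidate reward is due to Wang and Klabjan (2018), who approximate the comparison from demonstrations. Section 5 shows that no efficient method based on demonstrations alone can succeed in general.

## 4 Statistical Guarantees

### 4.1 Setup

**Assumption 4.1.** The parameter set is $\Theta=\{\theta:\|\theta\|\le B_\theta\}$. From every state at every time $t$, and under all strategies, $\|\sum_{t'\ge t}\phi_{t'}\|\le B_\phi$ almost surely. We write $B=B_\theta B_\phi$.

For $(x,y)=\pi_\theta$, let $F_t(s)=\mathbb E^{x,y}[\sum_{t'\ge t}\phi_{t'}\mid s_t=s]$ and $F_{T+1}=0$. The players' feature advantages are

$$\begin{aligned}A^1_t(s,a)&=\mathbb E_{b\sim y_t(s)}(\phi_t+\mathbb P_tF_{t+1})(s,a,b)-F_t(s),\\ A^2_t(s,b)&=\mathbb E_{a\sim x_t(s)}(\phi_t+\mathbb P_tF_{t+1})(s,a,b)-F_t(s).\end{aligned}$$

We measure parameter errors with the matrix

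$$\mathsf H(\theta)=\beta^{-1}\sum_t\mathbb E^{\pi_\theta}\big[A^1_t(A^1_t)^\top+A^2_t(A^2_t)^\top\big].$$

For one agent, this is the Hessian used by Schlaginhaufen and Kamgarpour (2026). Directions in its kernel do not affect behavior (Appendix B.3).

### 4.2 Algorithm

Fix $n\ge2$ and set

$$\ell=\lceil\log_4n\rceil,\qquad\Lambda=8(\ell+1)B+4\beta,\qquad\gamma=\frac{\beta}{80\Lambda^2}.$$

For a trajectory and a player $p\in\{1,2\}$, let $Z^p_t=\sum_{t'\le t}A^p_{t'}$. Let $\nu$ be the first $t$ with $\|Z^p_t\|>4\ell B_\phi$, or $T$ if there is none. Define

$$g^p_\theta(\tau)=Z^p_\nu+\sum_{t>\nu}\phi_t(s_t,a_t,b_t)-F_{\nu+1}(s_{\nu+1}).\tag{2}$$

Summing advantages is a classical way to reduce variance (Zinkevich et al., 2006). Switching to the raw return at time $\nu$ keeps the estimator unbiased and makes its range independent of $T$.

Start from $\theta_1=0$ and $M_0=(2B_\theta)^{-2}I_d$. In round $i=1,\dots,n$:

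1. Compute the equilibrium $(x_i,y_i)=\pi_{\theta_i}$ and its feature advantages.
2. Spar once with each expert, obtaining $\tau_i\sim\mathbb P^{x^{\mathsf E},y_i}$ and $\tau_i'\sim\mathbb P^{x_i,y^{\mathsf E}}$.
3. Set $g_i=g^1_{\theta_i}(\tau_i)-g^2_{\theta_i}(\tau_i')$ and $M_i=M_{i-1}+\gamma^2g_ig_i^\top$.
4. Let $\theta_{i+1}$ be the projection of $\theta_i+\gamma M_i^{-1}g_i$ onto $\Theta$ in the norm $\|\cdot\|_{M_i}$.

The update is the online Newton step of Hazan et al. (2007). Sakaue et al. (2025) combined it with a self-bounding argument for inverse linear optimization, and our analysis follows that pattern. Step 1 solves the forward problem for a known reward. In tabular games, the whole algorithm runs in polynomial time (Remark B.3).

### 4.3 Upper Bound

**Theorem 4.2.** *Let Assumption 4.1 hold and let the experts be arbitrary. Fix $\theta_\star\in\arg\min_{\theta\in\Theta}\operatorname{Gap}_\theta(\pi^{\mathsf E})$, let $\operatorname{Gap}_\star$ be the minimum, and define*

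$$\varepsilon_n(\delta)=\frac{80\Lambda^2}{\beta^2}\cdot\frac{d\log(1+n)+2\log(e/\delta)}{n}.$$

*With probability at least $1-\delta$, the following hold.*

1. *(Prediction and performance against the experts)*
$$\frac1n\sum_{i=1}^n\mathcal E(\theta_i,\theta_\star)\le2\operatorname{Gap}_\star+\beta\varepsilon_n(\delta).$$
2. *(Imitation)*
$$\frac1n\sum_{i=1}^nD_{\mathsf H}^2(\mathbb P^{\mathsf E},\mathbb P^{\pi_{\theta_i}})\le4\beta^{-1}\operatorname{Gap}_\star+2\varepsilon_n(\delta).$$
3. *(Reward recovery) In the well-specified case, take $\theta_\star=\theta^{\mathsf E}$. Then $\operatorname{Gap}_\star=0$, and $\bar\theta=\frac1n\sum_i\theta_i$ satisfies*
$$\|\bar\theta-\theta^{\mathsf E}\|^2_{\mathsf H(\theta^{\mathsf E})}\le5\beta^{-1}\Lambda^2\varepsilon_n(\delta).$$

Thus, in the well-specified case, a uniformly chosen iterate has squared Hellinger error $\widetilde{\mathcal O}((1+B/\beta)^2d/n)$. There is no burn-in and no eigenvalue condition, and the numbers of states and actions do not appear.

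The order $d/n$ in Part 3 cannot be improved. When player 2 has one action, sparring yields only demonstrations, so the local minimax bound of Schlaginhaufen and Kamgarpour (2026) applies. We do not claim that the powers of $B/\beta$ or $\log n$ are optimal.

*Proof sketch.* By (1), the variable $W_i=\langle\theta_\star-\theta_i,g_i\rangle$ has conditional mean $\mathcal E(\theta_i,\theta_\star)-\operatorname{Gap}_\star$. The Newton step bounds $\sum_iW_i$ in terms of $\sum_iW_i^2$. A fast rate follows once the second moment of $W_i$ is bounded by a multiple of $\mathcal E$.

This is the main step. We tilt the candidate's strategy by its own stopped advantage sum. If that sum has large variance, then either the tilted strategy gains against the opposing expert, so that a regret is large, or that expert is badly predicted, so that a divergence is large. Appendix B gives the details. ∎

### 4.4 Implications for Exploitability

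Theorem 4.2 evaluates the learner against the experts. Guarantees against all opponents follow if sparring can start from a covering distribution.

**Corollary 4.3.** *Consider the well-specified case. Suppose that under all strategies the law of $s_t$ is at most $C\mu_t$, for probability measures $\mu_t$. Start each sparring episode at a uniformly random time $t$ in a state drawn from $\mu_t$. Then, with probability at least $1-\delta$,*

$$\frac1n\sum_{i=1}^n\operatorname{Gap}_{\theta^{\mathsf E}}(\pi_{\theta_i})\le CT\big(\beta+B^2/\beta\big)\varepsilon_n(\delta).$$

## 5 Computational Lower Bounds

In this section, games are finite and listed explicitly, $S=\sum_t|\mathcal S_t|$, $\beta=1$, and $B_\theta=\sqrt d$. The problem is always well-specified. We first consider learners that must output a reward.

**Proposition 5.1.** *Consider deterministic, turn-based zero-sum games with $T=2$ and $\theta^{\mathsf E}\in\{\pm1\}^d$. Unless $\mathsf{NP}=\mathsf{RP}$, no learner running in time polynomial in $B$ and the size of the game can, on every such instance, use demonstrations to return $\hat\theta$ with $D_{\mathsf H}^2(\mathbb P^{\mathsf E},\mathbb P^{\pi_{\hat\theta}})\le1/10$ with probability $2/3$. This remains true if it may also spar against player 2.*

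Hence access to both experts is needed in Theorem 4.2. The next result removes the restriction on the output. An *efficient learner* runs in time polynomial in the size of the game and returns a circuit that samples from some trajectory law $\hat{\mathbb P}$.

**Theorem 5.2.** *Suppose that one-way functions exist, and let $\epsilon\in(0,1)$. In each of the two settings below there is a family of turn-based games, indexed by $d$ and constructible in time polynomial in $d$, with two actions per player and $d,T,B\le S^\epsilon$. For $\theta^{\mathsf E}$ uniform on $\{\pm1\}^{d-1}\times\{1\}$, every efficient learner with at most $S^{1-\epsilon}$ observations satisfies*

$$\mathbb E\,D_{\mathsf H}^2(\mathbb P^{\mathsf E},\hat{\mathbb P})>1/10\qquad\text{for all large }d.$$

1. *The games are zero-sum, only the initial state is drawn by chance, and the observations are demonstrations.*
2. *The games are general-sum, total rewards lie in $[-8,8]$, and the observations are any adaptive mix of demonstrations, sparring episodes and queries.*

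The obstacle is purely computational. Maximum likelihood over the $2^{d-1}$ candidates achieves $D_{\mathsf H}^2\le2\log(2^d/\delta)/n$ with probability $1-\delta$ from $n$ demonstrations (Foster et al., 2024). Tabular behavioral cloning ignores the reward model and needs $\widetilde{\mathcal O}(S)$ demonstrations. On these games, the reward model is therefore almost useless to an efficient learner. On the games of Part 1, sparring brings the cost down to $\widetilde{\mathcal O}(S^{3\epsilon})$.

*Proof sketch.* The reward parameter is the key of a pseudorandom function, and the first move reveals one of its values. In Part 1, the function is evaluated by a subgame that one of the players always avoids. In Part 2, queries can reach every subgame, so we hide the evaluation in exponentially small biases of the players' moves. In a general-sum game, a small change in one player's value can cause a larger change in the other's. We use this to amplify the output alone. See Appendix C. ∎

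## 6 Conclusion

With one expert, a low-dimensional reward makes imitation both statistically and computationally easy. With two, tractability depends on the game and on the data. Zero-sum games are hard to learn by watching but can be learned at a fast rate by sparring. General-sum games remain hard under arbitrary queries.

Our algorithm assumes known dynamics and that the regularized payoffs, including the entropy terms, sum to zero. Natural next questions are how far these assumptions can be relaxed and whether the factor $(B/\beta)^2$ is necessary.

## A Game Preliminaries

The first lemma is the two-player form of the soft suboptimality identity.

**Lemma A.1.** *Let $(x,y)=\pi_\theta$. For all strategies $u,v$,*

$$J_\theta(u,v)-J_\theta(x,y)=\mathbb E^{u,v}\sum_t\Big[(u_t-x_t)^\top Q_t(v_t-y_t)-\beta D_{\mathsf{KL}}(u_t,x_t)+\beta D_{\mathsf{KL}}(v_t,y_t)\Big].\tag{3}$$

*Under Assumption 4.1, $|Q_t|\le B$ for $\theta\in\Theta$.*

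*Proof.* Telescoping gives

$$J_\theta(u,v)-\mathbb P_0V_1=\mathbb E^{u,v}\sum_t\big[u_t^\top Q_tv_t+\beta H(u_t)-\beta H(v_t)-V_t\big].$$

In particular, $J_\theta(x,y)=\mathbb P_0V_1$. At one stage, bilinearity and the Gibbs form of $x$ and $y$ give

$$\begin{aligned}u^\top Qv&=(u-x)^\top Q(v-y)+u^\top Qy+x^\top Qv-x^\top Qy,\\ u^\top Qy+\beta H(u)&=x^\top Qy+\beta H(x)-\beta D_{\mathsf{KL}}(u,x),\\ x^\top Qv-\beta H(v)&=x^\top Qy-\beta H(y)+\beta D_{\mathsf{KL}}(v,y).\end{aligned}$$

Substituting these proves (3).

Now apply (3) from time $t+1$, with $u$ uniform and $v=y$. Since $H(u_{t'})=0$ and $H(y_{t'})\le0$, the value $V_{t+1}$ is at least the expected unregularized return of $(u,y)$. Thus $Q_t\ge-B$. The upper bound is symmetric. ∎

*Proof of Theorem 3.1.* Since $J_\vartheta-J_\theta=\langle\vartheta-\theta,\phi(\cdot,\cdot)\rangle$, the left side of (1) equals

$$\big[J_\vartheta(x^{\mathsf E},y)-J_\vartheta(x,y^{\mathsf E})\big]+\big[J_\theta(x,y^{\mathsf E})-J_\theta(x^{\mathsf E},y)\big].$$

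The first bracket is $\rho_1+\rho_2-\operatorname{Gap}_\vartheta(\pi^{\mathsf E})$. By (3) and the chain rule for relative entropy, the second is $\beta(K_1+K_2)$.

The strategies $x,y$ have full support. Let $L_1,L_2$ be the densities of $\mathbb P^{x^{\mathsf E},y}$ and $\mathbb P^{x,y^{\mathsf E}}$ with respect to $\mathbb P^{x,y}$, and let $\eta_1,\eta_2$ be their Hellinger distances to $\mathbb P^{x,y}$. The density of $\mathbb P^{\mathsf E}$ is $L_1L_2$. By Cauchy–Schwarz,

$$\begin{aligned}\tfrac12D_{\mathsf H}^2(\mathbb P^{\mathsf E},\mathbb P^{x,y})&=\mathbb E^{x,y}\big[(1-\sqrt{L_1})+(1-\sqrt{L_2})-(1-\sqrt{L_1})(1-\sqrt{L_2})\big]\\&\le\tfrac12\eta_1^2+\tfrac12\eta_2^2+\eta_1\eta_2\le K_1+K_2.\qquad∎\end{aligned}$$

We also use two standard change-of-measure inequalities. For bounded $f$,

$$\mathbb E_Qf^2\le2\mathbb E_Pf^2+2\|f\|_\infty^2D_{\mathsf H}^2(P,Q),\tag{4}$$

$$|\mathbb E_Qf-\mathbb E_Pf|\le D_{\mathsf H}(P,Q)\sqrt{2(\mathbb E_Pf^2+\mathbb E_Qf^2)}.\tag{5}$$

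The first follows from $q\le2p+2(\sqrt q-\sqrt p)^2$. The second follows from $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$ and Cauchy–Schwarz.

## B Fast-Rate Upper Bound

In B.1 and B.2, fix $\theta,\vartheta\in\Theta$ and write

$$(x,y)=\pi_\theta,\qquad\xi=\vartheta-\theta,\qquad\sigma_p^2=\mathbb E^{x,y}\langle\xi,Z^p_\nu\rangle^2.$$

We give the proofs for player 1 and drop its superscript. The claims for player 2 follow by exchanging the players and negating the features.

### B.1 The Stopped Estimator

We use the return decomposition of Schlaginhaufen and Kamgarpour (2026), treating the opponent as part of the dynamics. Define $\delta_t$ by

$$\phi_t+F_{t+1}(s_{t+1})-F_t(s_t)=A_t+\delta_t.\tag{6}$$

For all $u,v$ we have $\mathbb E^{x,v}[A_t\mid h_t]=0$ and $\mathbb E^{u,y}[\delta_t\mid h_t,a_t]=0$. Under $\mathbb P^{x,y}$, the variables $A_1,\delta_1,A_2,\delta_2,\dots$ are therefore martingale differences. The event $\{t\le\nu\}$ is determined by $h_t$.

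**Lemma B.1.**

1. *The vectors $g^p_\theta$ and $Z^p_{t\wedge\nu}$ have norm at most $4(\ell+1)B_\phi$. Their inner products with $\xi$ are thus bounded by $\Lambda$.*
2. *For all $u,v$, we have $\mathbb E^{u,y}g^1_\theta=\phi(u,y)-\phi(x,y)$ and $\mathbb E^{x,v}g^2_\theta=\phi(x,v)-\phi(x,y)$.*
3. *Both $\mathbb E^{x,y}\langle\xi,g^p_\theta\rangle^2$ and $\mathbb E^{x,y}\langle\xi,Z^p_T\rangle^2$ are at most $\sigma_p^2+4B^2/n$.*

*Proof. Part 1.* Since $\|A_t\|\le2B_\phi$, we have $\|Z_{t\wedge\nu}\|\le(4\ell+2)B_\phi$. Also $\|g_\theta-Z_\nu\|\le2B_\phi$ and $\|\xi\|\le2B_\theta$.

*Part 2.* Summing (6) up to $\nu$ gives

$$\phi(\tau)=g_\theta(\tau)+F_1(s_1)+\sum_{t\le\nu}\delta_t.$$

Under $\mathbb P^{u,y}$, the last sum has mean zero, and $F_1(s_1)$ has mean $\phi(x,y)$.

*Part 3.* We use the classical John–Nirenberg iteration. Work under $\mathbb P^{x,y}$, with $\mathcal F_t=\sigma(h_{t+1})$ and $h_{T+1}=\tau$. For a stopping time $\varsigma$, orthogonality in (6) gives

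$$\mathbb E\big[(Z_T-Z_\varsigma)(Z_T-Z_\varsigma)^\top\mid\mathcal F_\varsigma\big]\preceq\operatorname{Cov}\Big(\sum_{t>\varsigma}\phi_t\;\Big|\;\mathcal F_\varsigma\Big).\tag{7}$$

The right side has trace at most $B_\phi^2$.

Let $\varsigma_0=0$, and let $\varsigma_{i+1}$ be the first $t>\varsigma_i$ with $\|Z_t-Z_{\varsigma_i}\|\ge2B_\phi$, or $\infty$ if there is none. By Doob's inequality, $\varsigma_{i+1}$ is finite with conditional probability at most $1/4$. Each completed excursion moves $Z$ by at most $4B_\phi$. So $\varsigma_\ell=\infty$ implies $\max_t\|Z_t\|\le(4\ell-2)B_\phi$, and

$$\mathbb P^{x,y}(\nu<T)\le4^{-\ell}\le1/n.$$

Both $g_\theta-Z_\nu$ and $Z_T-Z_\nu$ vanish on $\{\nu=T\}$ and have mean zero given $\mathcal F_\nu$. By (2) and (7), their conditional variances in direction $\xi$ are at most $4B^2$. The claim follows. ∎

### B.2 Variance Yields a Profitable Deviation

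**Lemma B.2.** *For arbitrary experts,*

$$\sigma_1^2\le4\Lambda\rho_1+4\Lambda^2K_2,\qquad\sigma_2^2\le4\Lambda\rho_2+4\Lambda^2K_1.$$

*Proof. Step 1: The deviation.* Let $X=\langle\xi,Z_\nu\rangle$ and $\lambda=1/(2\Lambda)$, and set

$$L_t=1+\lambda\langle\xi,Z_{t\wedge\nu}\rangle\in[\tfrac12,\tfrac32].$$

Define a history-dependent strategy by

$$u_t(a\mid h_t)=x_t(a\mid s_t)\left(1+\frac{\lambda\mathbf 1\{t\le\nu\}\langle\xi,A_t(s_t,a)\rangle}{L_{t-1}}\right).$$

The factor in parentheses is $L_t/L_{t-1}$ evaluated at $a_t=a$, so it is positive. It has mean one under $x_t$. Hence $u$ is a strategy, and

$$\frac{d\mathbb P^{u,y^{\mathsf E}}}{d\mathbb P^{x,y^{\mathsf E}}}=1+\lambda X\le\tfrac32.\tag{8}$$

Put $\omega^2=\sigma_1^2+\Lambda^2K_2$. By (4), $\mathbb E^{x,y^{\mathsf E}}X^2\le2\omega^2$. Since relative entropy is at most the $\chi^2$-divergence, (8) gives

$$K:=\mathbb E^{u,y^{\mathsf E}}\sum_tD_{\mathsf{KL}}(u_t,x_t)\le2\lambda^2\omega^2,\qquad K':=\mathbb E^{u,y^{\mathsf E}}\sum_tD_{\mathsf{KL}}(y^{\mathsf E}_t,y_t)\le\tfrac32K_2.$$

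*Step 2: Its cost under $\theta$.* Apply (3) to $(u,y^{\mathsf E})$ and to $(x,y^{\mathsf E})$. By Pinsker's inequality and Cauchy–Schwarz, the bilinear terms contribute at most $2B\sqrt{KK'}$ in absolute value. Dropping the nonnegative term $\beta K'$ gives

$$J_\theta(u,y^{\mathsf E})-J_\theta(x,y^{\mathsf E})\ge-2\sqrt3\,\lambda B\omega\sqrt{K_2}-2\beta\lambda^2\omega^2-\beta K_2.\tag{9}$$

*Step 3: Its gain in direction $\xi$.* Let $G=\langle\xi,\phi(\tau)\rangle$, so that $|G|\le2B$. Orthogonality in (6) gives $\mathbb E^{x,y}[XG]=\sigma_1^2$. We also have $\mathbb E^{x,y}X^2+\mathbb E^{x,y^{\mathsf E}}X^2\le3\omega^2$. By (8), and by (5) with $f=XG$,

$$\langle\xi,\phi(u,y^{\mathsf E})-\phi(x,y^{\mathsf E})\rangle=\lambda\mathbb E^{x,y^{\mathsf E}}[XG]\ge\lambda\sigma_1^2-2\sqrt6\,\lambda B\omega\sqrt{K_2}.\tag{10}$$

*Step 4: Conclusion.* The left sides of (9) and (10) sum to $J_\vartheta(u,y^{\mathsf E})-J_\vartheta(x,y^{\mathsf E})$, which is at most $\rho_1$. We have $(2\sqrt3+2\sqrt6)B\le\Lambda$ and $2\beta\lambda\le1/4$. Dividing by $\lambda$ gives

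$$2\Lambda(\rho_1+\beta K_2)\ge\sigma_1^2-\Lambda\omega\sqrt{K_2}-\frac{\omega^2}4\ge\sigma_1^2-\frac{\omega^2}2-\Lambda^2K_2=\frac{\sigma_1^2}2-\frac32\Lambda^2K_2.$$

The claim follows from $4\beta\le\Lambda$. ∎

### B.3 Proof of Theorem 4.2

Write $\mathcal E_i=\mathcal E(\theta_i,\theta_\star)$ and $W_i=\langle\theta_\star-\theta_i,g_i\rangle$. Let $\mathbb E_i$ denote expectation given the earlier rounds.

*Step 1: Moments.* Lemma B.1 and Theorem 3.1 give $|W_i|\le2\Lambda$ and $\mathbb E_iW_i=\mathcal E_i-\operatorname{Gap}_\star$. By (4) and Lemmas B.1 and B.2,

$$\begin{aligned}\mathbb E_i\langle\theta_\star-\theta_i,g^1_{\theta_i}(\tau_i)\rangle^2&\le2\sigma_1^2+8B^2/n+2\Lambda^2K_1\\&\le8\Lambda\rho_1+8\Lambda^2K_2+2\Lambda^2K_1+8B^2/n.\end{aligned}$$

Add the corresponding bound for player 2 and use $(a-b)^2\le2a^2+2b^2$. This yields

$$\mathbb E_iW_i^2\le20\Lambda^2\mathcal E_i/\beta+\Lambda^2/n.\tag{11}$$

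*Step 2: The Newton step.* Projection does not increase the distance to $\theta_\star$. Hence

$$\|\theta_\star-\theta_{i+1}\|^2_{M_i}\le\|\theta_\star-\theta_i\|^2_{M_{i-1}}+\gamma^2W_i^2-2\gamma W_i+\gamma^2\|g_i\|^2_{M_i^{-1}}.$$

The last term equals $1-\det M_{i-1}/\det M_i$, which is at most $\log(\det M_i/\det M_{i-1})$. Since $2B_\theta\gamma\|g_i\|\le2\gamma\Lambda\le1/160$, we have $M_n\preceq(1+n)M_0$. Summing over $i$ gives

$$\sum_i\big(\gamma W_i-\tfrac12\gamma^2W_i^2\big)\le\tfrac12+\tfrac d2\log(1+n).\tag{12}$$

*Step 3: Concentration.* For $|z|\le1/160$, we have $e^{-z+z^2/2}\le1-z+2z^2$. By (11) and the choice of $\gamma$,

$$\mathbb E_i\exp\big(-\gamma W_i+\tfrac12\gamma^2W_i^2\big)\le\exp\big(-\tfrac12\gamma\mathcal E_i+\gamma\operatorname{Gap}_\star+\tfrac1{2n}\big).$$

Apply Markov's inequality to the resulting nonnegative supermartingale and use (12). With probability at least $1-\delta$,

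$$\tfrac12\gamma\sum_i\mathcal E_i\le\gamma n\operatorname{Gap}_\star+1+\tfrac d2\log(1+n)+\log(1/\delta).$$

This is Part 1. Part 2 follows from Theorem 3.1.

*Step 4: Reward recovery.* By (3), $\operatorname{Gap}_\theta(\pi_\theta)=0$ for every $\theta$. In the well-specified case, (1) therefore reads

$$\mathcal E_i=\langle\theta^{\mathsf E}-\theta_i,\;\phi(x^{\mathsf E},y_i)-\phi(x_i,y^{\mathsf E})\rangle.$$

This expression is symmetric in $\theta^{\mathsf E}$ and $\theta_i$. We may thus apply Lemmas B.1 and B.2 with candidate $\theta^{\mathsf E}$, reference $\theta_i$ and experts $\pi_{\theta_i}$, and the value of $\mathcal E$ is unchanged. Since advantages are orthogonal across time,

$$\beta\|\theta_i-\theta^{\mathsf E}\|^2_{\mathsf H(\theta^{\mathsf E})}=\sum_{p=1}^2\mathbb E^{\pi^{\mathsf E}}\langle\theta_i-\theta^{\mathsf E},Z^p_T\rangle^2\le\frac{4\Lambda^2\mathcal E_i}\beta+\frac{8B^2}n.$$

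Averaging over $i$ and using convexity and $8B^2/n\le\Lambda^2\varepsilon_n(\delta)$ proves Part 3. ∎

If $\theta-\theta^{\mathsf E}\in\ker\mathsf H(\theta^{\mathsf E})$, the advantages at $\theta^{\mathsf E}$ vanish in that direction almost surely. This holds under all strategies, because equilibria have full support. By (6), the left side of (1) with $\vartheta=\theta^{\mathsf E}$ is then zero. Theorem 3.1 gives $\mathbb P^{\pi_\theta}=\mathbb P^{\mathsf E}$.

**Remark B.3 (Computation).** In a tabular game, each stage problem can be solved at a linear rate (Cen et al., 2021), and $F_t$ is obtained by backward recursion. Inverse-polynomial accuracy suffices for three reasons. The approximate episodes can be coupled to the exact ones. Errors in $g_i$ and in the projection enter (12) additively. The stopping threshold has slack $2B_\phi$ in the proof of Lemma B.1.

### B.4 Proof of Corollary 4.3

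Random starts are a special case of our model: add waiting states with zero features that lead to $\mu_t$ at the chosen time. The equilibrium on the original states is unchanged.

Let $k_t(s)=D_{\mathsf{KL}}(x_{i,t},x^{\mathsf E}_t)+D_{\mathsf{KL}}(y_{i,t},y^{\mathsf E}_t)$. Apply (3) at $\theta^{\mathsf E}$ in the enlarged game and keep only the starting step. This gives

$$\mathcal E_i\ge\rho_1+\rho_2\ge\frac\beta T\sum_t\mathbb E_{\mu_t}k_t.$$

In the original game, use (3), Pinsker's inequality and $2B\sqrt{ab}-\beta a\le B^2b/\beta$. For every $u$,

$$J_{\theta^{\mathsf E}}(u,y_i)-J_{\theta^{\mathsf E}}(\pi^{\mathsf E})\le\big(\beta+B^2/\beta\big)\mathbb E^{u,y_i}\sum_tD_{\mathsf{KL}}(y_{i,t},y^{\mathsf E}_t).$$

Adding the symmetric bound gives $\operatorname{Gap}_{\theta^{\mathsf E}}(\pi_{\theta_i})\le C(\beta+B^2/\beta)\sum_t\mathbb E_{\mu_t}k_t$. Part 1 of Theorem 4.2 completes the proof. ∎

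## C Lower Bounds

We describe games as acyclic graphs with terminal payoffs, and pad them with idle states so that each state belongs to one time step. With $\beta=1$, a maximizer choosing among values $z_1,\dots,z_r$ plays $a$ with probability proportional to $e^{z_a}$. Its value is

$$\log\Big(\frac1r\sum_ae^{z_a}\Big)\in\big[\max_az_a-\log r,\;\max_az_a\big].\tag{13}$$

The minimizer is symmetric.

### C.1 Proof of Proposition 5.1

Take a 3-CNF formula of size $N$ with $d$ variables. Player 2 first concedes, for payoff $0$, or challenges a clause. After a challenge, player 1 picks a literal of that clause. A positive literal of variable $i$ pays $N\theta_i$, and a negative one pays $-N\theta_i$.

If $\theta^{\mathsf E}$ is a satisfying assignment, every clause has value at least $N-\log3$. A challenge then has probability at most $3Ne^{-N}$. Polynomially many demonstrations, or episodes against player 2, can therefore be simulated with total variation error $o(1)$ by always conceding.

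If $\hat\theta$ has squared Hellinger error at most $1/10$, its equilibrium concedes with probability greater than $1/2$. Conceding is then more likely than any challenge, so every clause has positive value under $\hat\theta$. By (13), every clause has a literal with positive payoff. Hence the signs of $\hat\theta$ satisfy the formula. Running the learner on simulated data and checking these signs puts 3-SAT in $\mathsf{RP}$. ∎

### C.2 A Common Reduction

If one-way functions exist, so do pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). These are polynomial-time computable functions $f_k:[2^\kappa]\to\{\pm1\}$, with keys $k\in\{\pm1\}^\kappa$. For uniform $k$, no polynomial-time oracle algorithm distinguishes $f_k$ from a uniformly random function with non-negligible advantage. Their use against learners goes back to Valiant (1984).

Set $d=\kappa+1$ and $\theta^{\mathsf E}=(k,1)$. The last coordinate supplies constant payoffs. Each game draws a context $j\in[m]$ uniformly and enters a separate subgame for $j$. Both constructions below have the following properties, for $m$ polynomial in $\kappa$ and $\kappa$ large.

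- **(a)** The size of each subgame, and $d$, $T$ and $B$, are at most $\kappa^c$, for a constant $c$ that does not depend on $m$.
- **(b)** In context $j$, the first mover's action equals $f_k(j)$ with probability at least $0.98$.
- **(c)** Each observation concerns one context $j$. It can be simulated in polynomial time from $f_k(j)$ alone, with total variation error at most $1/(10m)$.

Take $m=\kappa^{\lceil(c+1)/\epsilon\rceil}$. Then $m\le S\le m\kappa^c$. It follows that $S^\epsilon\ge\kappa^{c+1}$ and $S^{1-\epsilon}\le m/\kappa\le m/10$.

Suppose an efficient learner had expected error at most $1/10$ for infinitely many $\kappa$. Given an oracle $f$, run the learner with the simulator from (c). Let $I$ be the set of contexts it observes, so that $|I|\le m/10$. Draw a trajectory from its output. Accept if the context $j$ lies outside $I$ and the first mover's action equals $f(j)$.

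For a uniformly random $f$, the acceptance probability is at most $1/2$. For $f=f_k$, the accepting event has probability at least $0.9\cdot0.98$ under $\mathbb P^{\mathsf E}$, by (b). The expected total variation between $\hat{\mathbb P}$ and $\mathbb P^{\mathsf E}$ is at most $\sqrt{0.1}$, and the simulation costs at most $0.01$. So the acceptance probability is at least

$$0.882-\sqrt{0.1}-0.01>0.55.$$

This contradicts pseudorandomness. It remains to construct games satisfying (a)–(c).

### C.3 Zero-Sum Games

Write $k\mapsto f_k(j)$ as a polynomial-size circuit of depth at most $D$, with two-input AND and OR gates and negations only at the inputs. Set $R=D+\lceil\log m\rceil+6$. Subgame $j$ has three phases.

1. Player 2 either stops, with action $+1$ and payoff $0$, or continues, with action $-1$.
2. Player 1 either resigns, with payoff $-R$, or moves to the output gate.
3. The players evaluate the circuit as in Chandra et al. (1981). Player 1 chooses an input at OR gates, and player 2 at AND gates. The literal $\pm k_i$ pays $\pm3R\theta_i$.

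By (13) and induction on depth, the value of the output gate is within $D$ of $3Rf_k(j)$.

If $f_k(j)=1$, that value is at least $2R$. Phase 2 then has value at least $R$, so player 2 continues with probability at most $e^{-R}$.

If $f_k(j)=-1$, that value is at most $-2R$, and phase 2 has value at most $-R$. Player 2 stops with probability at most $e^{-R}$. Player 1 declines to resign with probability at most $e^{-R}$.

Thus, except with probability $2e^{-R}\le0.005/m$, player 2 stops when $f_k(j)=1$, and otherwise player 2 continues and player 1 resigns. Phase 3 is not reached, and all idle actions are uniform. Properties (a)–(c) follow, which proves Part 1 of Theorem 5.2. ∎

### C.4 General-Sum Games

Games that perform arithmetic are familiar from Daskalakis et al. (2009). Here the arithmetic must also be invisible to a learner who samples actions. Actions are $\pm1$.

*Step 1: Signals.* A *pair* is an ordered pair of states $N=(N_+,N_-)$. It *carries $z$ for player $p$* if the equilibrium values satisfy $V^p(N_+)-V^p(N_-)=2z$, while the other player values both states equally. We use four operations.

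- **Source.** Terminal states paying $\pm z$ to player $p$ alone carry $z$ for $p$.
- **Negation.** Exchanging the two states negates the signal.
- **Average.** Given pairs that carry signals for the same player, chance selects one uniformly and keeps the subscript. The new pair carries the average.
- **Product.** Let $N$ carry $z$ for player $p$, and let $N'$ carry $z'$ for the other player. In the new state $N''_\pm$, player $p$ chooses $a$. Chance then moves to $N_a$ or $N'_{\pm a}$, with probability $1/2$ each.

In a product, player $p$ has the same action values in both new states, namely a constant plus $az/2$. Its values in the two states agree, and its action satisfies

$$\mathbb E\,a=\tanh(z/2).\tag{14}$$

The other player's value is a constant plus $\pm\frac12z'\,\mathbb Ea$. Hence $N''$ carries exactly $\frac12z'\tanh(z/2)$ for the other player.

Taking $N'$ to be a source with $z'=8$ gives an *amplifier*. It hands the signal to the other player and maps $z$ to

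$$\psi(z)=4\tanh(z/2).$$

The function $\psi$ is odd. It satisfies $\frac32z\le\psi(z)\le2z$ on $[0,2]$, and $\psi(z)\ge3$ for $z\ge2$.

*Step 2: Hidden evaluation.* Let $\zeta=2^{-\kappa}$. Write $k\mapsto f_k(j)$ as a polynomial-size layered circuit with two-input gates and a constant wire $1$ in every layer. We maintain the following invariant:

> For each layer there is an amplitude $\alpha\in[\zeta/32,\zeta]$, independent of $k$, such that every wire with value $w\in\{\pm1\}$ has a pair carrying exactly $\alpha w$ for player 1.

For the input layer, use sources paying $\pm\zeta\theta_i$.

Given wires $w,w'$, amplify the pair for $w'$ and take its product with the pair for $w$. The result carries

$$\tfrac12\psi(\alpha)\tanh(\alpha/2)\,ww'=2\tanh^2(\alpha/2)\,ww'$$

for player 2. Using the constant wire, we obtain each of the monomials $1,w,w',ww'$ at this same amplitude.

Every Boolean function of two bits is half the sum of four signed monomials. For example, $\mathrm{NAND}(w,w')=\frac12(1-w-w'-ww')$, and a monomial $\chi$ equals $\frac12(\chi+\chi+\chi-\chi)$. Negation and averaging therefore represent every wire of the next layer, for player 2, at the common amplitude $\tanh^2(\alpha/2)$.

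To restore the invariant, amplify once. Then amplify twice at a time until a factor-two approximation of the amplitude exceeds $\zeta/16$. Each double step multiplies the amplitude by a factor between $2$ and $4$. The process ends after $\mathcal O(\kappa)$ steps, with the signals at player 1 and amplitude in $[\zeta/32,\zeta]$.

The amplitudes do not depend on the key. They can be computed to exponentially small relative error in polynomial time, since each operation multiplies the relative error by at most a constant. By (14), every decision built so far has $|\mathbb Ea|\le\zeta$.

*Step 3: Visible output.* Apply $2(\kappa+6)$ amplifiers to the output wire. The resulting pair $N$ carries $\alpha f_k(j)$ for player 1, with $\alpha\ge2$. At the root of subgame $j$, player 1 chooses $a$ and moves to $N_a$. It chooses $a=f_k(j)$ with probability at least $1/(1+e^{-4})>0.98$. This proves (b).

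*Step 4: Simulation.* At the root and in the final amplifiers, the action distribution is determined by $f_k(j)$ and the known amplitudes. In every other state it is within $\zeta$ of uniform. A query or a whole episode can thus be simulated from $f_k(j)$ with error $\mathcal O(T2^{-\kappa})$, which proves (c).

Each gate uses $\mathcal O(\kappa)$ pairs, which gives (a). Each trajectory has one terminal payoff, lying in $[-8,8]$. This proves Part 2 of Theorem 5.2. ∎
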